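# How Singular Is a Generically Shifted Subanalytic Program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear independence kink qualification (LIKQ) is generic, but it does not control the singularities of the objective. Under LIKQ, testing local optimality is still co-NP-hard, and the Łojasiewicz exponent can be exponentially close to 1. This paper considers programs assembled from arbitrary subanalytic elementals, which may be multivariate, nonsmooth and degenerate. The only perturbation is an independent constant shift of every argument and result of every elemental. For almost every shift, a splitting theorem holds at all feasible points with a Lagrange multiplier: the objective plus a quadratic form in new variables is topologically equivalent to the direct sum of the elementals, each tilted by its multiplier. Two exact chain rules are proved at these points. The critical groups of the objective are the tensor product of those of the tilted elementals, up to a computable shift in degree. Its stratified Łojasiewicz exponent, counted as at least 1/2, is the maximum of theirs. Thus, for a finite semialgebraic library and almost every shift, the exponent is bounded away from 1 independently of the program, and local optimality can be decided with linearly many library calls and cubically many arithmetic operations.

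## 1 Introduction

A function given by a computer program is built from a small library of elementals, such as products, exponentials and absolute values. Each elemental is well understood, but composition can produce arbitrarily complicated behavior. For abs-smooth programs, whose only nonsmooth elemental is the absolute value, even testing first-order minimality is co-NP-complete [TS23].

Griewank and Walther [GW16] introduced LIKQ to obtain necessary conditions and sufficient conditions for optimality that can be checked in polynomial time. Baumgärtner, Bethke, Shyshkanova and Walther [BBSW24] proved that LIKQ holds at all feasible points of a generic abs-smooth problem. They proposed to look next for a topologically meaningful notion of stationarity and for the generic structure of stationary points. Behind this lies a broader question: can the local behavior of a typical program be read off from its elementals, one at a time? LIKQ alone does not permit this, as Examples 5 and 6 show.

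Classical genericity theorems remove degeneracy by also perturbing the objective [SR79, JJT00]. The closest one is due to Drusvyatskiy, Ioffe and Lewis [DIL16]. They show that a composite semialgebraic problem with a generic shift and a generic linear term has finitely many critical points, all well behaved. A linear term, however, destroys the structure of a program. For instance, $(x_1x_2-1)^2$ becomes unbounded below under every nonzero linear perturbation. For neural networks, Morse properties under generic regularizers or weights are studied in [BCL23, KK24], and [GLM22] shows that ReLU networks fail to be Morse with positive probability.

In this paper the program is kept, and constants are added to the arguments and results of its elementals. In the geometric language of [BBSW24], the stratified set is translated. Such a shift cannot remove a degeneracy that is built into an elemental. The main results, Theorems 15 and 16, show that for subanalytic elementals and almost every shift these are the only degeneracies left, apart from flat directions. Both the critical groups and the Łojasiewicz exponent of the program are then given by exact formulas in those of its elementals.

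The first formula characterizes topological stationarity and local optimality without any nondegeneracy assumption on the point. Earlier critical point theories describe nondegenerate points of complementarity problems [JRS09], of related classes [Shi24], of max-min functions [APS97] and of functions on stratified spaces [GM88].

The second formula concerns the exponent that governs convergence rates of descent methods [AB09]. Known calculus rules for it cover separable sums and inner maps that are submersions or have constant rank [LP18, JO26]. The rule for Lagrangians in [LP18] requires the exponent jointly in the primal and dual variables. Here the multiplier is frozen, so the Lagrangian separates, and the composition is arbitrary.

The proofs combine three known ideas: generic triviality of families of functions [Fuk76, Cos98], gradient estimates of the type used for $w_f$-stratifications [KP94], and the Sebastiani–Thom principle for direct sums [ST71]. They are linked by one observation: the Lagrangian of a program is a direct sum in two ways. It is the sum of the tilted elementals, and generically it is also the sum of the objective and the nonlinear part of a critical value function.

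Section 2 defines shifted programs and the two invariants. Section 3 collects tools from subanalytic geometry. Section 4 proves the splitting theorem, Section 5 derives the chain rules and their consequences, and Section 6 lists open questions.

The following notation is used. For a point $v$ of a stratified set $A$, the tangent space of its stratum is $T_vA$, and $P_v$ is the orthogonal projector onto it. The number of negative eigenvalues of a quadratic form $H$ is $\operatorname{ind}H$. The direct sum $g_1\oplus g_2$ is the function $(v_1,v_2)\mapsto g_1(v_1)+g_2(v_2)$. "Almost every" refers to Lebesgue measure, cohomology has coefficients in $\mathbb Z/2$, and $C$ denotes positive constants that may change from line to line.

## 2 Prerequisites from abs-smooth optimization

**Definition 1 (Elementals).** An *elemental* is a closed subanalytic subset $A_j$ of an open set $\Omega_j\subseteq\mathbb R^{m_j}$, together with a locally finite Whitney stratification into analytic manifolds that are subanalytic in $\Omega_j$. It is *semialgebraic* if it has finitely many strata, all semialgebraic.

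Every closed subanalytic set has such a stratification. Examples are the graphs of analytic maps, of the absolute value, of the Euclidean norm, of order statistics and of eigenvalue maps. Constraint sets such as $\{0\}$, $[0,\infty)$ and the semidefinite cone are elementals too.

**Definition 2 (Shifted programs).** A *program* consists of elementals $A_1,\dots,A_r$, a vector $a\in\mathbb R^d$, and a left-invertible matrix $\Pi\in\mathbb R^{m\times d}$, where $m=m_1+\dots+m_r$. Let $A=A_1\times\dots\times A_r$ carry the product stratification. For a *shift* $b\in\mathbb R^m$ the associated problem is

$$\text{minimize}\quad f(w):=\langle a,w\rangle\quad\text{s.t.}\quad w\in\mathcal F(b):=\{w\in\mathbb R^d:\Pi w+b\in A\}.\tag{1}$$

As in [BBSW24], the matrix $\Pi$ distributes the variables to the elementals. An evaluation procedure has $w=(x,u_1,u_2,\dots)$ and steps

$$u_j=\psi_j(R_jw+b_j')-b_j'',$$

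where $R_jw$ is linear in $x,u_1,\dots,u_{j-1}$. Such a step says that $(R_jw,u_j)+b_j$ lies in the graph of $\psi_j$. The objective is the last result, and additive constants of the program can be absorbed into $b$. Appending copies of the elemental $\mathbb R$ makes $\Pi$ left-invertible. In particular, (1) covers all constrained abs-smooth problems with analytic data. Neither $a$ nor $\Pi$ is ever perturbed.

**Definition 3 (LIKQ, multipliers, tilted elementals).** Let $\bar w\in\mathcal F(b)$ and $\bar v=\Pi\bar w+b$. *LIKQ* holds at $\bar w$ if $\operatorname{img}\Pi+T_{\bar v}A=\mathbb R^m$. A *multiplier* at $\bar w$ is a vector $\lambda=(\lambda_1,\dots,\lambda_r)$ with

$$\Pi^T\lambda=a,\qquad\lambda_j\perp T_{\bar v_j}A_j\quad(j=1,\dots,r).\tag{2}$$

The *tilted elementals* are the germs

$$L_j\colon(A_j,\bar v_j)\to\mathbb R,\qquad L_j(v_j)=\langle\lambda_j,v_j-\bar v_j\rangle,$$

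and the *Lagrangian* is $L=L_1\oplus\dots\oplus L_r$. The restriction of $L_j$ to the stratum of $\bar v_j$ is critical at $\bar v_j$, and $H_j$ denotes its Hessian. The *reduced Hessian* $H_0$ is the restriction of $H_1\oplus\dots\oplus H_r$ to $T_{\bar v}A\cap\operatorname{img}\Pi$.

For abs-smooth problems this is the transversality form of LIKQ found in [BBSW24]. LIKQ makes the multiplier unique. If it holds at all feasible points, then $\mathcal F(b)$ inherits a Whitney stratification from $A$.

**Definition 4 (Morse polynomial and exponent).** Let $g\colon(Y,\bar v)\to\mathbb R$ be a continuous germ. Its *critical groups* and its *Morse polynomial* are

$$\mathcal C^i(g)=\varinjlim_N H^i\big(N,\,N\cap\{g<g(\bar v)\}\big),\qquad M_g(\tau)=\sum_i\dim\mathcal C^i(g)\,\tau^i,$$

where $N$ runs through the neighborhoods of $\bar v$. The point is *topologically stationary* if $M_g\ne0$.

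If $Y$ is an elemental and $g=\langle\xi,\cdot\rangle+\text{const}$, the *exponent* $\theta_g$ is the least $\theta\in[1/2,1)$ for which, with some $C$,

$$|g(v)-g(\bar v)|^\theta\le C\|P_v\xi\|\quad\text{for all }v\in Y\text{ near }\bar v.\tag{3}$$

Lemma 10 shows that both invariants are well defined in the present setting. The name "topologically stationary" is justified by the Morse lemma of sheaf theory, cf. [KS90, Proposition 2.7.2 and Section 5.4]. Suppose the sublevel sets of $g$ are compact. Then the cohomology of $\{g<\gamma\}$ does not change while $\gamma$ avoids topologically stationary values. When $\gamma$ crosses an isolated level with finitely many such points, the relative cohomology is the direct sum of their critical groups.

**Example 5 (LIKQ does not decide optimality).** The function $\varphi(x)=|x|^TQ|x|$ satisfies LIKQ everywhere. The origin is a local minimizer if and only if $Q$ is copositive, which is co-NP-hard to decide [MK87]. Shifting only the arguments of the absolute values merely translates this point.

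**Example 6 (LIKQ does not bound the exponent).** The function

$$\varphi(x)=x_1^2+\sum_{i<n}(x_i-x_{i+1}^2)^2$$

uses only squaring and vanishes only at $0$. On the curve $x_i=t^{2^{n-i}}$ it equals $t^{2^n}$. Since (3) implies growth of order $1/(1-\theta)$ at an isolated minimizer, the exponent is at least $1-2^{-n}$.

**Example 7 (A degeneracy that survives all shifts).** Let the median be an elemental and consider $\varphi(x)=\operatorname{med}(x_1,x_2,x_3)-(x_1+x_2+x_3)/3$. The set $\{\varphi<0\}$ consists of three disjoint wedges, so $M_\varphi=2\tau$ at the origin. A shift only translates $\varphi$ and adds a constant. Hence generically shifted programs need not be Morse or Morse–Bott, even topologically.

## 3 Prerequisites from subanalytic geometry

*Definable* means globally subanalytic. A subanalytic subset of an open set $\Omega$ has a definable intersection with every compact box in $\Omega$. The following standard facts are used, see [DM96].

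- Definable sets and maps admit finite analytic cell decompositions, and definable families of nonempty sets admit definable selections.
- A definable set with empty interior is a null set. A definable null set in $\mathbb R$ is finite.
- A definable function of one variable vanishes for small $t>0$ or is asymptotic to $ct^\rho$ with $c\neq0$ and $\rho$ rational. In a definable family only finitely many $\rho$ occur.

Two further results are needed. Part a) of the first goes back to Shiota.

**Theorem 8 (Triangulation and triviality of functions [Cos98], [Cos00, Chapters 4 and 5]).**

a) *A continuous definable function on a compact definable set is affine on each simplex of some finite triangulation of that set.*

b) *Let $Y\subseteq\mathbb R^m\times U$ be definable with compact fibers $Y_\eta$, and let $F\colon Y\to\mathbb R$ be continuous and definable. Then $U$ has a finite definable partition with the following property. For each piece $U'$ and each $\eta\in U'$ there are homeomorphisms over $U'$,*

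$$\Phi_0\colon Y_\eta\times U'\to Y|_{U'}\quad\text{and}\quad\mathbb R\times U'\to\mathbb R\times U',\ (t,\eta')\mapsto(\rho_{\eta'}(t),\eta'),$$

*which are the identity over $\eta$ and satisfy $F(\Phi_0(v,\eta'))=\rho_{\eta'}(F(v,\eta))$.*

**Theorem 9 (Puiseux expansion with parameters [Paw84]).** *Let $U\neq\emptyset$ be open and let $\gamma\colon(0,\delta)\times U\to\mathbb R^m$ be bounded, analytic and definable. Then there are an integer $p\ge1$ and a point $\eta_0\in U$ such that $\gamma(t^p,\eta)$ extends analytically to a neighborhood of $(0,\eta_0)$.*

The next two lemmas are known in substance. Proofs are included for the versions used here.

**Lemma 10 (Basic properties).** *Let $Y$ be an elemental, $\bar v\in Y$ and $g=\langle\xi,\cdot-\bar v\rangle$.*

a) *$M_g$ is a polynomial, and $\bar v$ is a local minimizer if and only if $M_g(0)\ne0$.*

b) *$\theta_g$ exists and is rational.*

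c) *If $Y$ is semialgebraic, then $M_g$ and $\theta_g$ take finitely many values as $(\bar v,\xi)$ varies, each on a semialgebraic set.*

*Proof.* a) Apply Theorem 8a) to a compact neighborhood of $\bar v$, and subdivide so that $\bar v$ is a vertex. The germ becomes that of a positively homogeneous, piecewise linear function on a finite union $K$ of simplicial cones. By scaling,

$$\mathcal C^*(g)=H^*(K,\{g<0\}).$$

This space has finite dimension. Since $K$ is connected, its part of degree zero is nonzero exactly when $\{g<0\}$ is empty.

b) For small $\varepsilon,t>0$ put

$$\omega_\varepsilon(t)=\inf\big(\{1\}\cup\{\|P_v\xi\|:v\in Y,\ \|v-\bar v\|\le\varepsilon,\ |g(v)|=t\}\big).$$

Either $\omega_\varepsilon(t)=1$ for small $t$, or there is a definable curve $v(t)$ of admissible points with $\|P_{v(t)}\xi\|\le\omega_\varepsilon(t)+t$. For small $t$ this curve stays in one stratum. It is bounded, so its Puiseux expansion gives $\|\dot v(t)\|\le Ct^{-\rho_0}$ with $\rho_0<1$. Hence

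$$1=|\langle\xi,\dot v(t)\rangle|\le C(\omega_\varepsilon(t)+t)\,t^{-\rho_0}.$$

In both cases $\omega_\varepsilon(t)\sim ct^{\rho(\varepsilon)}$ with a rational $\rho(\varepsilon)<1$. Only finitely many values $\rho(\varepsilon)$ occur, and $\theta_g=\max\{1/2,\min_\varepsilon\rho(\varepsilon)\}$.

c) Now $\omega$ is semialgebraic in $(t,\varepsilon,\bar v,\xi)$, which proves the claim for $\theta_g$. By the local conic structure, $M_g$ is determined by the topological type of $\{v\in Y:\|v-\bar v\|=\varepsilon,\ g(v)<0\}$ for all small $\varepsilon$. By Hardt's triviality theorem [Cos00], this type is constant on the pieces of a finite semialgebraic partition of the space of all $(\varepsilon,\bar v,\xi)$. ∎

**Lemma 11 (Direct sums).**

a) *Continuous definable germs on locally closed sets satisfy $M_{g_1\oplus g_2}=M_{g_1}M_{g_2}$. A quadratic form $Q$ has $M_Q=\tau^{\operatorname{ind}Q}$ at the origin.*

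b) *In Definition 3, $\theta_L=\max_j\theta_{L_j}$.*

*Proof.* a) As in Lemma 10a), assume that $g_i$ is positively homogeneous on a cone $K_i$. Consider

$$O'=\{g_1\oplus g_2<0\}\subseteq O=\big(\{g_1<0\}\times K_2\big)\cup\big(K_1\times\{g_2<0\}\big).$$

On $O$ put $n_i=\max\{-g_i(v_i),0\}$ and multiply $v_i$ by $1-t+tn_i/(n_1+n_2)$, for $0\le t\le1$. This homotopy stays in $O$. Along it, $g_1\oplus g_2$ is affine in $t$ and ends at $-(n_1^2+n_2^2)/(n_1+n_2)<0$. The homotopy therefore preserves $O'$ and ends in $O'$, so the inclusion is a homotopy equivalence. The Künneth formula for $(K_1\times K_2,O)$ gives the product rule.

The set $\{Q<0\}$ is empty if $\operatorname{ind}Q=0$. Otherwise it has the homotopy type of a sphere of dimension $\operatorname{ind}Q-1$.

b) The inequality $|L|^\theta\le\sum_j|L_j|^\theta$ gives "$\le$". For "$\ge$", restrict (3) to points with $v_i=\bar v_i$ for all $i\ne j$, and use $P_{\bar v_i}\lambda_i=0$. ∎

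## 4 The objective as a summand of the Lagrangian

Fix a program and put $e=m-d$. Choose a surjective matrix $G\in\mathbb R^{e\times m}$ with kernel $\operatorname{img}\Pi$, and a vector $\ell$ with $\Pi^T\ell=a$. For $\eta=Gb$, the map $w\mapsto\Pi w+b$ identifies $\mathcal F(b)$ with the fiber

$$A_\eta=A\cap G^{-1}(\eta),$$

and it identifies $f$ with $\langle\ell,\cdot\rangle$ up to a constant. Null sets of $\eta$ correspond to null sets of $b$.

Let $P_v^0$ be the orthogonal projector onto $T_vA\cap\ker G$. Multipliers are the vectors $\ell-G^T\mu$ orthogonal to $T_vA$, and one exists if and only if $P_v^0\ell=0$. LIKQ says that $G$ maps $T_vA$ onto $\mathbb R^e$. By Sard's theorem on the countably many strata, LIKQ holds throughout $A_\eta$ for almost every $\eta$. Only such $\eta$ are considered from now on. Up to constant factors, the right-hand side of (3) for $f$ is then $\|P_v^0\ell\|$.

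The first step is to follow the critical values as $\eta$ varies. A *box* is a compact box $B\subset\Omega_1\times\dots\times\Omega_r$ with rational vertices and nonempty interior. The sets

$$Y=A\cap B,\qquad Z=\{v\in Y:P_v^0\ell=0\},\qquad D=\{(Gv,\langle\ell,v\rangle):v\in Z\}$$

are definable. For almost every $\eta$, the fiber of $D$ consists of critical values of $\langle\ell,\cdot\rangle$ on the strata of $A_\eta$. It is thus a null set, and hence finite. By cell decomposition, finitely many open cells $U$ cover $\mathbb R^e$ up to a null set, and over each of them $D$ is a finite disjoint union of graphs of definable analytic functions $V\colon U\to\mathbb R$.

Each such pair $(B,V)$ is called a *sheet*. There are countably many sheets. With a sheet associate the function

$$F(v)=\langle\ell,v\rangle-V(Gv)\qquad\text{on }G^{-1}(U).$$

**Lemma 12 (Critical points persist).** *For almost every $\eta$ the following holds. Let $\bar v\in A_\eta$ have the multiplier $\lambda$ and the stratum $S$, and let $B$ be any box with $\bar v$ in its interior. Then there are a sheet $(B,V)$ with $\eta\in U$ and an analytic germ $\sigma\colon(\mathbb R^e,\eta)\to(S,\bar v)$ such that*

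a) *$G\sigma=\mathrm{id}$, and $F|_S$ and its differential vanish along $\sigma$;*

b) *$\lambda=\ell-G^T\nabla V(\eta)$;*

c) *$\nabla^2V$ has constant rank near $\eta$.*

*Proof.* For every box, partition $Z$ into finitely many analytic cells, each contained in a stratum. Discard the critical values of $G$ on all these cells. For every sheet, discard also the points at which the definable function $\operatorname{rank}\nabla^2V$ is not locally constant. Together with the complements of the open cells $U$, this is a null set.

For any remaining $\eta$, the map $G$ is a submersion at $\bar v$ on the cell containing $\bar v$. It therefore has an analytic local section $\sigma$ through $\bar v$ with values in $Z\cap S$. The graph of $\langle\ell,\sigma\rangle$ lies in $D$. By continuity, this function coincides near $\eta$ with one of the functions $V$, so $F\circ\sigma=0$.

Since $\sigma(\eta')\in Z$, there is $\mu$ with $\ell-G^T\mu\perp T_{\sigma(\eta')}S$. Pairing with the columns of $\mathrm D\sigma(\eta')$ gives

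$$\mu=\mathrm D\sigma(\eta')^T\ell=\nabla V(\eta').$$

This proves a). Assertion b) follows from the uniqueness of the multiplier, and c) holds by the choice of $\eta$. ∎

**Lemma 13 (Triviality near a critical level).** *For every sheet and almost every $\eta\in U$ the following holds. At every $\bar v\in A_\eta\cap\operatorname{int}B$ with $F(\bar v)=0$ there is a homeomorphism germ $\Phi\colon(A_\eta\times\mathbb R^e,(\bar v,\eta))\to(A,\bar v)$ with*

$$\Phi(v,\eta)=v,\qquad G\Phi(v,\eta')=\eta',\qquad F(\Phi(v,\eta'))=F(v).$$

*Proof.* Add a fixed point $v_*\notin B$ to every fiber $Y_{\eta'}=Y\cap G^{-1}(\eta')$, set $F=0$ there, and apply Theorem 8b). Almost every $\eta$ is the center of an open ball $U'$ contained in one piece of the partition. Since $U'$ is connected, $\Phi_0$ fixes $v_*$ and every $\rho_{\eta'}$ is increasing. In particular, $\rho_{\eta'}(0)=0$. It remains to remove $\rho$ near the zero level.

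Triangulate $Y_\eta$ as in Theorem 8a), and subdivide so that $F$ does not change sign on any simplex. Let $\varepsilon>0$ be smaller than every nonzero value of $|F|$ at a vertex. A point $v$ with $0<|F(v)|<\varepsilon$ can be written uniquely as

$$v=(1-t)p+tq,\qquad0<t<1.$$

Here $p$ is a convex combination of those vertices of the smallest simplex containing $v$ at which $F=0$, and $q$ is a convex combination of its other vertices. Thus $F(v)=tF(q)$. Define $\Psi_{\eta'}(v)$ by replacing $t$ with

$$\rho_{\eta'}^{-1}(F(v))/F(q),$$

and put $\Psi_{\eta'}(v)=v$ if $F(v)=0$. This is defined for small $|F(v)|$ and for $\eta'$ near $\eta$.

Off the zero level, $p,q,t$ depend continuously on $v$. As $F(v)\to0$, the old and the new value of $t$ tend to zero, locally uniformly in $\eta'$. Hence $\Psi$ is jointly continuous. The same construction with $\rho_{\eta'}$ in place of $\rho_{\eta'}^{-1}$ gives its inverse. Since $F\circ\Psi_{\eta'}=\rho_{\eta'}^{-1}\circ F$, the map $\Phi(v,\eta')=\Phi_0(\Psi_{\eta'}(v),\eta')$ has the required properties. ∎

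Homeomorphisms do not preserve exponents, so a metric counterpart is needed.

**Lemma 14 (Gradient estimates).** *For every sheet and almost every $\eta\in U$ the following holds.*

a) *There are a neighborhood $U'$ of $\eta$ and a constant $C$ with*

$$\|P_v\nabla F(v)\|\le C\big(\|P_v^0\ell\|+|F(v)|\big)\quad\text{on }Y\cap G^{-1}(U').\tag{4}$$

b) *Let $\theta>0$ be rational. If $|F(v)|^\theta\le C\|P_v^0\ell\|$ on $Y_\eta$, then this inequality holds, with another constant, on $Y\cap G^{-1}(U')$ for some neighborhood $U'$ of $\eta$.*

*Proof.* For each of these countably many inequalities, the best constant on the fiber $Y_\eta$ is a definable function of $\eta$ with values in $[0,\infty]$. Near almost every $\eta$ it is either identically infinite, or finite and continuous. This proves b). For a), it remains to exclude that the best constant is infinite on a nonempty open set.

Suppose it is. A definable selection gives points $\gamma(t,\eta)\in Y_\eta$ at which

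$$\|P_\gamma^0\ell\|+|F(\gamma)|<t\,\|P_\gamma\nabla F(\gamma)\|.\tag{5}$$

After restriction to a suitable set $(0,\delta)\times U''$, the map $\gamma$ is analytic and takes values in one stratum $S$. By Theorem 9, $\tilde\gamma(t,\eta)=\gamma(t^p,\eta)$ is analytic near some point $(0,\eta_0)$. So is $F\circ\tilde\gamma=\langle\ell,\tilde\gamma\rangle-V(\eta)$. This function either vanishes identically or equals $t^ku(t,\eta)$ with $u$ analytic and $u(0,\cdot)\not\equiv0$. Fix $\eta$ near $\eta_0$, with $u(0,\eta)\ne0$ in the second case. In both cases

$$\|\mathrm D_\eta(F\circ\tilde\gamma)\|\le C|F\circ\tilde\gamma|\qquad\text{for small }t>0.$$

The matrix $R=\mathrm D_\eta\tilde\gamma$ stays bounded as $t\to0$. Its columns are tangent to $S$, and $GR=I$. Every $\zeta\in T_{\tilde\gamma}S$ splits as $(\zeta-RG\zeta)+RG\zeta$, where the first term lies in $T_{\tilde\gamma}S\cap\ker G$. Therefore

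$$|\langle\nabla F,\zeta\rangle|\le|\langle\ell,\zeta-RG\zeta\rangle|+|\mathrm D_\eta(F\circ\tilde\gamma)\,G\zeta|\le C\big(\|P^0_{\tilde\gamma}\ell\|+|F(\tilde\gamma)|\big)\|\zeta\|.$$

This contradicts (5) for small $t$. ∎

**Theorem 15 (Splitting).** *For every program and almost every shift $b$, LIKQ holds on $\mathcal F(b)$, and the following is true at every $\bar w\in\mathcal F(b)$ that has a multiplier. There are a quadratic form $Q$ on $\mathbb R^{m-d}$, possibly degenerate, and a homeomorphism germ*

$$\Phi\colon\big(\mathcal F(b)\times\mathbb R^{m-d},(\bar w,0)\big)\to(A_1\times\dots\times A_r,\bar v)$$

*such that $\Phi(w,0)=\Pi w+b$ and*

$$(L_1\oplus\dots\oplus L_r)\big(\Phi(w,u)\big)=f(w)-f(\bar w)+Q(u).\tag{6}$$

*Moreover, $\operatorname{ind}Q=\sum_{j=1}^r\operatorname{ind}H_j-\operatorname{ind}H_0$.*

*Proof.* Let $\eta=Gb$ avoid the null sets of Lemmas 12 and 13 for all sheets. Take $V$ and $\sigma$ from Lemma 12, and put

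$$W(\eta')=V(\eta')-V(\eta)-\langle\nabla V(\eta),\eta'-\eta\rangle.$$

Since $\lambda=\ell-G^T\nabla V(\eta)$ and $\langle\ell,\bar v\rangle=V(\eta)$,

$$L=F+W\circ G.\tag{7}$$

The map $\nabla W$ has constant rank near $\eta$. Its zero set is therefore a manifold with tangent spaces $\ker\nabla^2W$. By the Morse–Bott lemma, there are smooth coordinates $u$ centered at $\eta$ in which $W$ is a quadratic form $Q$ with the inertia of $\nabla^2V(\eta)$. On $A_\eta$, the function $F$ corresponds to $f-f(\bar w)$. Composing (7) with the homeomorphism of Lemma 13 gives (6).

To find the index, split

$$T_{\bar v}S=(T_{\bar v}S\cap\ker G)\oplus\operatorname{img}\mathrm D\sigma(\eta).$$

The Hessian of $(W\circ G)|_S$ has the first summand in its kernel. By Lemma 12a), the Hessian of $F|_S$ has the second summand in its kernel. By (7), the Hessian $H_1\oplus\dots\oplus H_r$ of $L|_S$ is thus block diagonal for this splitting, with blocks $H_0$ and $\nabla^2V(\eta)$. ∎

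## 5 Genericity of exact chain rules

Below, $M_f$ and $\theta_f$ refer to the germ of $f$ on $\mathcal F(b)$ at $\bar w$.

**Theorem 16 (Chain rules).** *For every program, almost every shift $b$, and every $\bar w\in\mathcal F(b)$, the following holds.*

a) *If $\bar w$ has no multiplier, then $M_f=0$ and $\theta_f=1/2$.*

b) *If $\bar w$ has a multiplier, then*

$$M_f(\tau)=\tau^{\operatorname{ind}H_0}\prod_{j=1}^r\tau^{-\operatorname{ind}H_j}M_{L_j}(\tau)\qquad\text{and}\qquad\theta_f=\max_{1\le j\le r}\theta_{L_j}.\tag{8}$$

*Proof.* Let $\eta=Gb$ avoid all the null sets of Section 4.

a) The function $f$ is a submersion at $\bar w$ on the stratum of $\mathcal F(b)$ through $\bar w$. By Whitney's condition (a), its gradients along the strata are bounded away from zero near $\bar w$, so $\theta_f=1/2$. By Thom's first isotopy lemma [GM88], its germ is topologically a projection $N\times\mathbb R\to\mathbb R$. Hence $M_f=0$.

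b) Theorem 15 and Lemma 11a) give $\prod_jM_{L_j}=M_f\,\tau^{\operatorname{ind}Q}$, which is the first formula. By Lemma 11b), the second formula amounts to $\theta_f=\theta_L$. Choose a box around $\bar v$ so small that

$$|\langle\ell,v-\bar v\rangle|^{\theta_f}\le C\|P_v^0\ell\|\quad\text{on }Y_\eta,\tag{9}$$

and take the sheet that Lemma 12 provides for this box.

On $A_\eta$ one has $F=L$ and $\nabla F=\lambda$. For $v\in A_\eta$ near $\bar v$, (4) therefore yields

$$|F(v)|^{\theta_L}\le C\|P_v\lambda\|\le C\big(\|P_v^0\ell\|+|F(v)|\big).$$

Since $\theta_L<1$ and $F(\bar v)=0$, the last term can be absorbed on the left. Thus $\theta_f\le\theta_L$.

Conversely, let $v\in A$ be near $\bar v$, and put $\delta=\|P_v\lambda\|\le\|\lambda\|$. Then $\|P_v^0\ell\|=\|P_v^0\lambda\|\le\delta$. The exponent $\theta_f$ is rational, so Lemma 14b) applies to (9). Together with (4) it gives

$$|F(v)|\le C\delta^{1/\theta_f}\qquad\text{and}\qquad\|P_v\nabla F(v)\|\le C\delta.$$

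By (7), $\lambda=\nabla F(v)+G^T\nabla W(Gv)$. Hence $\|P_vG^T\nabla W(Gv)\|\le C\delta$.

Near $\bar v$ one has $\|\nu\|\le C\|P_vG^T\nu\|$ for all $\nu\in\mathbb R^e$. Otherwise Whitney's condition (a) would give, in the limit, a unit vector $\nu$ with $G^T\nu\perp T_{\bar v}A$, contrary to LIKQ. Consequently $\|\nabla W(Gv)\|\le C\delta$. Since $W$ is a quadratic form in smooth coordinates, $|W|\le C\|\nabla W\|^2$. Using $\theta_f\ge1/2$,

$$|L(v)|\le|F(v)|+|W(Gv)|\le C\big(\delta^{1/\theta_f}+\delta^2\big)\le C\delta^{1/\theta_f}.$$

Thus $\theta_L\le\theta_f$. ∎

To turn (8) into a test, allow two kinds of *library calls* to an elemental. The first returns a basis of $T_{v_j}A_j$ for a given point $v_j$. The second returns $H_j$ in that basis and $M_{L_j}$, for given $v_j$ and $\lambda_j$. For a semialgebraic elemental the answers can be chosen as fixed semialgebraic functions of the input, by Lemma 10c). They do not depend on the program.

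**Corollary 17 (Finite libraries).** *Fix a finite set of semialgebraic elementals. There is a constant $\theta_*<1$ such that the following holds for every program built from them, almost every shift $b$, and every $\bar w\in\mathcal F(b)$.*

a) *$\theta_f\le\theta_*$. The best such constant is attained by a program with one elemental.*

b) *Topological stationarity and local minimality of $\bar w$ can be decided with $2r$ library calls and $O(m^3)$ exact arithmetic operations and comparisons.*

*Proof.* a) By Lemma 10c), there is a largest exponent $\theta_*<1$ among all germs of linear functions on the given elementals. Theorem 16 gives the bound. It is attained for $r=1$, $\Pi=I$ and a suitable $a$, whatever the shift.

b) Solve the linear system (2). If it has no solution, both answers are negative. Otherwise (8) shows that $\bar w$ is topologically stationary exactly when all $M_{L_j}$ are nonzero. In that case let $\nu_j$ be the lowest degree occurring in $M_{L_j}$. By Lemma 10a), $\bar w$ is a local minimizer exactly when

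$$\operatorname{ind}H_0+\sum_{j=1}^r(\nu_j-\operatorname{ind}H_j)=0.$$

The reduced Hessian and all indices are obtained by Gaussian elimination. ∎

For the usual elementals of algorithmic differentiation the conditions are explicit. At a kink of $y=|z|$, write $\lambda_j=(\lambda_j^z,\lambda_j^y)$.

**Corollary 18 (Abs-smooth programs).** *Consider a program built from $\mathbb R$, $\{0\}$, $[0,\infty)$, the graph of $|\cdot|$, graphs of polynomial maps of degree at most two, and the graphs of $\exp$, $\log$, $\sqrt{\cdot}$, $1/\cdot$, $\sin$, $\cos$, $\tanh$ on their domains of analyticity. Stratify only at kinks and endpoints. For almost every shift, a feasible point is topologically stationary if and only if it has a multiplier such that*

a) *at every active kink, the two numbers $\lambda_j^y\pm\lambda_j^z$ are both nonnegative or both negative;*

b) *$\lambda_j\ge0$ at every active inequality;*

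c) *$\lambda_j=0$ whenever $\sin$, $\cos$ or $\tanh$ is evaluated at an inflection point.*

*At such a point $\theta_f=1/2$ and $M_f=\tau^{\operatorname{ind}H_0+n_-}$, where $n_-$ counts the kinks with two negative numbers in a). It is a local minimizer if and only if $n_-=0$ and $H_0$ is positive semidefinite. At all feasible points $\theta_f\le2/3$, and $\theta_f=1/2$ if $\sin$, $\cos$ and $\tanh$ do not occur.*

*Proof.* Put $p_j=\tau^{-\operatorname{ind}H_j}M_{L_j}$. At a kink, $L_j$ has the slopes $\lambda_j^y\pm\lambda_j^z$ along the two outgoing rays. Hence $p_j$ equals $1$, $0$ or $\tau$ when zero, one or two of them are negative. At the endpoint of $[0,\infty)$, one has $p_j=1$ for $\lambda_j\ge0$ and $p_j=0$ otherwise. In these piecewise linear cases $\theta_{L_j}=1/2$.

On the graph of a smooth univariate function $\psi$,

$$L_j=\lambda_j^y\big(\psi(z)-\psi(\bar z)-\psi'(\bar z)(z-\bar z)\big).$$

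If $\lambda_j\ne0$ and $\bar z$ is an inflection point of $\sin$, $\cos$ or $\tanh$, this germ is smoothly equivalent to $z^3$. Then $p_j=0$ and $\theta_{L_j}=2/3$. In every remaining case $L_j$ is a quadratic form, possibly zero, in smooth coordinates. Then $p_j=1$ and $\theta_{L_j}=1/2$. Now apply Theorem 16 and Lemma 10a). ∎

At a topologically stationary point, $n_-=0$ is the non-strict normal growth condition $\lambda_j^y\ge|\lambda_j^z|$ of [GW16]. Condition a) parallels C-stationarity in [JRS09]. Returning to the examples, a generic shift of all elementals makes optimality in Example 5 decidable by linear algebra, and it lowers the exponent in Example 6 to $1/2$. In Example 7 the factor $2\tau$ belongs to the median itself, and (8) passes it on unchanged.

**Remark 19 (Clarke subgradients).** Suppose $\mathcal F(b)$ is the graph of a locally Lipschitz map of $x$ over an open set, and let $\varphi(x)$ be the objective. By Whitney's condition (a), limits of gradients of $\varphi$ from the open strata agree along each stratum with the derivative of $\varphi$ there. The same then holds for all Clarke subgradients, cf. [BDLS07]. Hence (3) implies

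$$|\varphi(x)-\varphi(\bar x)|^{\theta_f}\le C\operatorname{dist}(0,\partial\varphi(x)).$$

**Remark 20 (Network training).** Consider the squared training loss, with or without weight decay, of a network with the layers

$$h_i^l=\psi(W^lh_i^{l-1}+\beta^l+\xi_i^l)+\zeta_i^l$$

and an affine output layer. Here $i$ indexes the samples and $\xi,\zeta$ are fixed offsets. All the products and the loss form one quadratic elemental, in which each weight is a single argument. Shifting the weights only translates the variables. The other shifts combine linearly and surjectively into $\xi$, $\zeta$, the labels and an additive constant. Thus, for almost all offsets and labels, the inequality of Remark 19 holds at every point with exponent $1/2$ for ReLU and $2/3$ for $\tanh$, regardless of width, depth and sample size.

**Remark 21 (Open and dense sets).** For semialgebraic elementals, the proof of Lemma 10c) also applies to the family of all $\mathcal F(b)$. The set of shifts for which LIKQ or Theorem 16 fails at some point is therefore semialgebraic. Being a null set, it lies in an algebraic hypersurface. The chain rules then hold on an open dense set of full measure.

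## 6 Conclusion and Outlook

For subanalytic elementals, almost every constant shift yields both LIKQ and a splitting of the Lagrangian. The critical groups and the Łojasiewicz exponent of the program are then determined by its elementals and one reduced Hessian. This gives a characterization of topological stationarity of the kind proposed in [BBSW24], and an exact optimality test that also covers non-isolated and degenerate points.

The results are qualitative. They do not bound the constant in (3) or the size of the neighborhood, and they do not certify that a given shift is generic. Estimates for random shifts of a given size would be valuable. The proofs also require subanalytic data and an independent shift for each occurrence of an elemental. It remains open what survives for merely smooth elementals or for shared shifts, and whether the homeomorphism in Theorem 15 can be chosen bi-Lipschitz.
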